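\documentclass[10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}

\title{\LARGE \bf A Remark on Formation Control with Rigid Graphs:\\ The Least Morse Index of a Persistent Degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The potential of a planar reciprocal multi-agent system with monotone interaction laws is generically an equivariant Morse function when the graph is a triangulated Laman graph \cite{chen}. We show that on an arbitrary rigid graph this conclusion survives up to a threshold in the Morse index. For generic laws, a degenerate critical orbit has index at least two in the plane, and at least one in dimension $d\ge3$. In particular, the stable formations are finite in number and exponentially stable, modulo rigid motions. Minimally rigid graphs attain both bounds on open sets of laws. If the graph remains rigid after the loss of any $k-1$ or fewer agents, the bounds rise to $2k$ and $k$. The first is attained for every $k$, and the second whenever $d(d-1)>4k$.
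\end{abstract}

\section{Introduction}

This paper asks how much of Chen's genericity theorem \cite{chen} remains true when a triangulated Laman graph is replaced by an arbitrary rigid graph, in any dimension. We prove a lower bound on the Morse index of the critical orbits at which the theorem can fail, and we construct examples that attain it.

We first recall the model. Let $\G=(V,E)$ be a connected simple graph with $N$ vertices, and let $V_i$ be the set of neighbors of $i$. In a reciprocal multi-agent (RMA) system, agents $x_1,\dots,x_N\in\R^d$ move according to
\begin{equation}\label{MODEL}
\dot x_i=\sum_{j\in V_i}f_{ij}(l_{ij})\,(x_j-x_i),
\end{equation}
where $l_{ij}=|x_i-x_j|$ and $f_{ij}=f_{ji}$. This is the gradient descent of
\begin{equation}
\Phi=\sum_{(i,j)\in E}\int_1^{l_{ij}}l f_{ij}(l)\,dl .
\end{equation}
Rigid motions preserve $\Phi$, so equilibria come in orbits.

The main theorem of \cite{chen} concerns $d=2$ and triangulated Laman graphs, which are grown from an edge by repeatedly joining a new vertex to both ends of an edge. It states that, for generic monotone laws, the critical orbits are nondegenerate and finite in number. Chen, Belabbas and Ba\c{s}ar use this in their global stabilization theorem, and they ask whether it holds for every rigid graph \cite[Remark 1]{CBB}. Morse theory was applied to formations in \cite{HA,AH}. Genericity is known for formations on a line or a circle \cite{LHA}, where the higher-dimensional problem is listed as open. For a general rigid graph, an infinitesimally rigid target is locally stable \cite{KBF}. That result does not cover the other stable equilibria, which carry nonzero forces and need not be infinitesimally rigid.

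We will see that degeneracy can persist on a rigid graph, but only at sufficiently unstable equilibria. For generic laws, a degenerate critical orbit has at least two unstable directions if $d=2$, and at least one if $d\ge3$. These numbers are attained by a Laman graph with seven vertices in the plane, by $K_{4,6}$ in space, and by a complete bipartite graph in each higher dimension. Tolerance to the loss of agents, a design goal studied in \cite{YA}, raises the bounds proportionally.

The key step is an inequality between the index and the nullity of the Hessian (Theorem \ref{INEQ}). Its proof uses the classical averaging principle of rigidity theory, see \cite{CW}: if $v$ is an infinitesimal flex of $p$, then $p+v$ and $p-v$ have the same edge lengths. We rely on two other earlier ideas. Lemma \ref{STRESS} is a close relative of the dimension theorems of Raz \cite{Raz} and of Hollering, Mazzucchelli, Parisi and Sturmfels \cite{HMPS}; the latter also observe the excess dimension created by identifying two vertices of $K_{2,5}$. The stresses and flexes in our examples come from the work of Bolker and Roth \cite{BR} and Whiteley \cite{Wh} on bipartite frameworks.

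Section II describes the interaction laws, and section III states the main theorem. Section IV sets up a transversality condition. Section V proves the index--nullity inequality, and section VI supplies the estimates needed to apply it. Section VII constructs the examples, and section VIII completes the proofs. Compactness and perturbation arguments are in the appendix.

\section{Class of monotone interaction laws}

We work with the class of \cite{chen,CBB}. For $f\in C^1(\R_+,\R)$ put $\tilde f(l):=lf(l)$. Let $\mathcal F$ consist of the functions $f$ such that
\begin{itemize}
\item[C1.] $\tilde f'>0$ everywhere, and $\tilde f$ has a zero;
\item[C2.] $\int_l^1\tilde f(x)\,dx\to-\infty$ as $l\to0$.
\end{itemize}
In the Whitney $C^1$-topology, the basic neighborhoods of $f$ are the sets $\{g:|g-f|+|g'-f'|<\varepsilon\}$, with $\varepsilon$ a positive continuous function. An {\it ensemble} $f=(f_e)_{e\in E}$ is a point of the product space $\mathcal F^{|E|}$. A property is {\it generic} if it holds on an open dense set of ensembles.

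Only two features of this topology will be used. First, restriction to a compact interval $I$ is continuous into $C^1(I)$. Second, a sufficiently $C^1$-small perturbation of $f$ supported in a fixed compact interval stays in $\mathcal F$, and in any prescribed neighborhood of $f$. The next lemma is proved in the appendix.

\begin{lem}\label{COMPACT}
For every ensemble $f$ there are a neighborhood $\mathcal V$ and a compact interval $I\subset\R_+$ with the following property. At each equilibrium of each $g\in\mathcal V$, all edge lengths lie in the interior of $I$.
\end{lem}

\section{Definitions and the main theorem}

\noindent{\it 1. Flexes and stresses}. For $p=(x_1,\dots,x_N)\in\R^{dN}$ let $r(p):=(l_{ij}^2/2)_{(i,j)\in E}$. The derivative of $r$ is the rigidity matrix $R(p)$:
\[
(R(p)v)_{ij}=\langle x_i-x_j,\,v_i-v_j\rangle .
\]
A {\it flex} of $p$ is an element of $\ker R(p)$, and a {\it self-stress} is an element of $\ker R(p)^T$.

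For $\omega\in\R^E$, let $L(\omega)$ be the $N\times N$ Laplacian with edge weights $\omega$. Let $\Omega(\omega)$ act as $L(\omega)$ on each of the $d$ coordinates, so that
\[
(\Omega(\omega)v)_i=\sum_{j\in V_i}\omega_{ij}(v_i-v_j),\qquad \Omega(\omega)p=R(p)^T\omega .
\]

\noindent{\it 2. Rigid and $k$-rigid graphs}. Let $\mathbb Q(q)$ be the field generated by the coordinates of $q\in\R^{dN}$. The {\it deficiency} of $q$ is
\[
\delta(q):=dN-\operatorname{trdeg}_{\mathbb Q}\mathbb Q(q).
\]
Put $\tau_d:=d(d+1)/2=\dim SE(d)$. The graph $\G$ is {\it rigid} in $\R^d$ if $N\ge d+1$ and $\dim\ker R(q)=\tau_d$ whenever $\delta(q)=0$. Equivalently, every flex of such a $q$ is an infinitesimal rigid motion. The minimally rigid graphs in $\R^2$ are the Laman graphs \cite{Laman}.

The graph is {\it $k$-rigid} if deleting any set of fewer than $k$ vertices leaves a rigid graph. Thus $1$-rigid means rigid. We need three standard facts.
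\begin{itemize}
\item[R1.] A $k$-rigid graph has minimum degree at least $d+k-1$. Otherwise a deletion leaves a vertex of degree less than $d$, and this vertex can be flexed alone.
\item[R2.] A graph that is $k$-rigid in $\R^d$ is $k$-rigid in $\R^h$ for $1\le h\le d$. Indeed, a flex of the projection of $q$ to $\R^h$, padded with zeros, is a flex of $q$.
\item[R3.] For $d\ge2$, the graph $K_{a,b}$ is rigid in $\R^d$ if $a,b\ge d+1$ and $a+b\ge\tau_d+d+1$ \cite{BR,Wh}.
\end{itemize}

\noindent{\it 3. Critical orbits and their index}. System \eqref{MODEL} is defined on the set $P$ of configurations in which adjacent agents occupy distinct points. Let $\mathcal O_p$ be the $SE(d)$-orbit of $p$. If the agents span an affine subspace of dimension $h$, then
\begin{equation}\label{ORBIT}
\dim\mathcal O_p=\tau_h+(d-h)(h+1).
\end{equation}
This is at most $\tau_d$, with equality when $h\ge d-1$.

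Let $H_p$ be the Hessian of $\Phi$ at an equilibrium $p$. For a symmetric matrix, $n_-$ and $n_0$ count the negative and the zero eigenvalues. The {\it index} of $\mathcal O_p$ is $n_-(H_p)$, the number of unstable directions of \eqref{MODEL}. The orbit is {\it nondegenerate} if $n_0(H_p)=\dim\mathcal O_p$.
\vspace{3pt}

\noindent{\it 4. Persistent continua}. We say that $\G$ has a {\it persistent continuum} of index $c$ and excess $s\ge1$ if every ensemble in some nonempty open set has a manifold of equilibria of dimension $\tau_d+s$, all of index $c$. Such a manifold meets infinitely many critical orbits, and all of them are degenerate.

\begin{theorem}\label{MAIN}
Let $d\ge2$ and $k\ge1$. Put $\iota=2k$ if $d=2$, and $\iota=k$ if $d\ge3$.
\begin{itemize}
\item[a)] If $\G$ is $k$-rigid in $\R^d$, then generically $\Phi$ has only finitely many critical orbits of index less than $\iota$, and they are nondegenerate.
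\item[b)] There are $k$-rigid graphs in $\R^d$ with persistent continua of index $2k$ and arbitrarily large excess. For $d=2$ and $k=1$, excess $s$ is attained by a Laman graph with $s+6$ vertices.
\item[c)] If $d(d-1)>4k$, there is a $k$-rigid graph in $\R^d$ with a persistent continuum of index $k$ and excess $\binom d2-2k$. For $k=1$ one can take the minimally rigid graph $K_{d+1,\tau_d}$.
\end{itemize}
\end{theorem}

The bound $\iota$ is therefore optimal for rigid graphs in every dimension $d\ge2$, for all $k$ in the plane, and whenever $d(d-1)>4k$. In the remaining cases the optimal bound lies between $k$ and $2k$, and we do not determine it.

\begin{cor}\label{STABLE}
Let $d\ge2$, and let $\G$ be connected with $N\ge d+1$. If $\G$ is rigid in $\R^d$, then generically the local minima of $\Phi$ form finitely many nondegenerate orbits, and almost every trajectory converges exponentially to a local minimum. If $\G$ is not rigid, it has a persistent continuum of index zero.
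\end{cor}

\section{Regular equilibria}

This section is preparatory, and it applies to any connected graph. For an ensemble $f$, write $f(p):=(f_e(l_e))_{e\in E}$ and $D_p:=\operatorname{diag}(f'_e(l_e)/l_e)$. The map $p\mapsto f(p)$ has derivative $D_pR(p)$, and
\[
\nabla\Phi(p)=\Omega(f(p))\,p,\qquad H_p=\Omega(f(p))+R(p)^TD_pR(p).
\]

A semialgebraic set is a finite disjoint union of smooth submanifolds \cite{BCR}. We can thus fix a partition of $\R^E$ into finitely many connected smooth submanifolds $S$, on each of which $L(\omega)$ has constant rank. Each set
\[
Z_S:=\{(p,\omega)\in\R^{dN}\times S:\ \Omega(\omega)p=0\}
\]
is a smooth vector bundle over $S$.

Given $z=(p,\omega)\in Z_S$ and a diagonal matrix $D$, abbreviate $R=R(p)$ and $\Omega=\Omega(\omega)$, and define
\[
H:=\Omega+R^TDR,\qquad J(v,\eta):=\eta-DRv .
\]
The pair $(z,D)$ is {\it regular} if $J$ maps $T_zZ_S$ onto $\R^E$. An equilibrium $p$ is regular if $((p,f(p)),D_p)$ is regular, and an ensemble is regular if all its equilibria are.

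\begin{lem}\label{REG}
If $(z,D)$ is regular, then $\ker H=\ker\Omega\cap\ker R$, this space has dimension $\dim Z_S-|E|$, and
\begin{equation}\label{TANGENT}
T_zZ_S=\{(v,\eta):\ \Omega v+R^T\eta=0\}.
\end{equation}
\end{lem}

\begin{proof}
Let $\mathcal T$ be the right side of \eqref{TANGENT}. Differentiating $\Omega(\omega)p=0$ gives $T_zZ_S\subset\mathcal T$. On $\mathcal T$ we have $R^TJ(v,\eta)=-Hv$. So if $u\in\ker H$, then $Ru$ is orthogonal to $J(\mathcal T)=\R^E$. Hence $Ru=0$, and then $\Omega u=0$. The reverse inclusion is clear.

The kernel of $J$ on $\mathcal T$ is $\{(v,DRv):Hv=0\}=\ker H\times\{0\}$. It lies in $\ker\Omega\times\{0\}\subset T_zZ_S$. Thus $J$ has the same kernel and the same image on $T_zZ_S$ as on $\mathcal T$. This gives both \eqref{TANGENT} and the dimension formula.
\end{proof}

The appendix derives the following from Sard's theorem and the inverse function theorem.

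\begin{lem}\label{GENERIC}
The regular ensembles form an open dense set. The equilibria of a regular ensemble form finitely many connected components. Each component $C$ is a $C^1$ manifold with $T_pC=\ker H_p$ for all $p\in C$.
\end{lem}

The nullity is constant along $C$, and hence so is the index. It remains to decide when $C$ is a single orbit.

\section{The index--nullity inequality}

Rigidity is a hypothesis on configurations of deficiency zero, whereas an equilibrium may be in very special position. The next theorem transfers the null space of the Hessian to a set of configurations whose codimension is bounded by the index.

\begin{theorem}\label{INEQ}
Let $(z,D)$ be a regular pair, for any graph and any $d\ge1$. There is a nonempty smooth submanifold $Q\subset\R^{dN}$ of codimension $c\le n_-(H)$ such that $\dim\ker R(q)\ge n_0(H)+c$ for all $q\in Q$. In particular, some configuration $q$ satisfies
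\begin{equation}\label{KEY}
\delta(q)\le n_-(H),\qquad n_0(H)\le\dim\ker R(q)-\delta(q).
\end{equation}
\end{theorem}

\begin{proof}
Write $n_0=n_0(H)$ and $n_-=n_-(H)$, and keep $D$ fixed. Regularity is an open condition on $z\in Z_S$. By Lemma \ref{REG} the nullity of $H$ is constant near $z$, and so its index is constant too. After moving $z=(p,\omega)$ slightly within $Z_S$, we may therefore assume that the rank of $R$ is constant near $z$.

Put $F:=\ker R(p)$. Let $W$ be the image of $T_zZ_S$ under $(v,\eta)\mapsto v$. By \eqref{TANGENT},
\[
W=\{v:\Omega v\in\operatorname{im}R^T\}=\{v:Hv\in F^\perp\}=(HF)^\perp .
\]
Since $\ker H\subset F$, it follows that
\begin{equation}\label{DIMW}
\dim W+\dim F=dN+n_0 .
\end{equation}
The quadratic form of $H$ vanishes on $W\cap F$. This subspace therefore meets the positive eigenspace of $H$ only in zero, so $\dim(W\cap F)\le n_0+n_-$. Hence
\begin{equation}\label{SUM}
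\dim(W+F)\ge dN-n_- .
\end{equation}

Equation \eqref{DIMW} holds at all points near $z$, so the projection $Z_S\to\R^{dN}$ has constant rank there. It maps a small neighborhood of $z$ onto a submanifold $\Sigma$ with $T_p\Sigma=W$. The flexes over $\Sigma$ form a vector bundle
\[
Y:=\{(p',v):\ p'\in\Sigma,\ R(p')v=0\},
\]
and $\dim Y=dN+n_0$ by \eqref{DIMW}. Define $\alpha_\pm:Y\to\R^{dN}$ by $\alpha_\pm(p',v):=p'\pm v$. As $r$ is quadratic, $r(p'+v)-r(p'-v)=2R(p')v=0$. Thus
\begin{equation}\label{AVERAGE}
r\circ\alpha_+=r\circ\alpha_- .
\end{equation}

Let $dN-c$ be the maximal rank of $\mathrm d\alpha_+$ on $Y$. It is also the maximal rank of $\mathrm d\alpha_-$, because $v\mapsto-v$ exchanges the two maps. At $(p,0)$ the image of $\mathrm d\alpha_+$ is $W+F$, so $c\le n_-$ by \eqref{SUM}. A small neighborhood of a point of maximal rank is mapped by $\alpha_+$ onto a submanifold $Q$ of codimension $c$.

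Let $q=\alpha_+(y)\in Q$, and let $K$ be the kernel of $\mathrm d\alpha_-$ at $y$. Then
\[
\dim K\ge\dim Y-(dN-c)=n_0+c .
\]
The pair $(\alpha_+,\alpha_-)$ is an immersion, so $\mathrm d\alpha_+$ is injective on $K$. Differentiating \eqref{AVERAGE} shows that $\mathrm d\alpha_+(K)\subset\ker R(q)$. This proves the first claim.

Some coordinate projection of $Q$ to $\R^{dN-c}$ contains an open set. So $Q$ contains a point with $\delta(q)\le c$, and this point satisfies \eqref{KEY}.
\end{proof}

\section{Flexes at configurations of small deficiency}

We now bound $\dim\ker R(q)-\delta(q)$ for $k$-rigid graphs.

\subsection{A bound in every dimension}

\begin{lem}\label{ALLD}
If $\G$ is $k$-rigid in $\R^d$ and $\delta(q)<k$, then $\dim\ker R(q)\le\tau_d$.
\end{lem}

\begin{proof}
Choose a transcendence basis of $\mathbb Q(q)$ among the coordinates of $q$. Let $X$ be the set of vertices with a coordinate outside this basis. Then $|X|<k$, and the configuration on $V\setminus X$ has deficiency zero. So the flexes of $\G-X$ form a space of dimension $\tau_d$.

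By R1, each $i\in X$ has at least $d+1$ neighbors outside $X$. These neighbors affinely span $\R^d$, so in a flex their velocities determine $v_i$. Hence restriction to $V\setminus X$ is injective on $\ker R(q)$.
\end{proof}

\subsection{A stronger bound in the plane}

Let $d=2$, and let $s(\G,q)$ be the dimension of the space of self-stresses. Call a graph, connected or not, {\it independent} if $s(\G,q)=0$ whenever $\delta(q)=0$.

\begin{lem}\label{STRESS}
If $\G$ is independent and the points of $q$ are distinct, then $s(\G,q)\le\delta(q)$.
\end{lem}

\begin{proof}
We use induction on $N$, the case $N=1$ being trivial. For $N\ge2$ there are at most $2N-3$ edges, so some vertex $u$ has degree at most three. Let $q'$ be $q$ without $x_u$, and put $\epsilon:=\delta(q)-\delta(q')\in\{0,1,2\}$. If $x_u$ lies on a line through two other points, then $\epsilon\ge1$.

Let $t$ be the dimension of the space of linear relations among the vectors $x_i-x_u$, $i\in V_u$. Restricting a self-stress to the edges at $u$ gives such a relation, so
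\begin{equation}\label{STEP}
s(\G,q)\le s(\G-u,q')+t .
\end{equation}
If $t\le\epsilon$, induction finishes the proof. This covers every case in which $u$ has degree at most two. In the remaining cases $u$ has three neighbors $a,b,c$, and $(t,\epsilon)$ is $(2,1)$ or $(1,0)$. Induction again suffices if \eqref{STEP} is strict, so assume equality.

Every relation $\sum\lambda_i(x_i-x_u)=0$ then extends to a self-stress. Consequently the vector with components
\begin{equation}\label{LOAD}
\lambda_i(x_i-x_u)\ \text{ at } i\in\{a,b,c\},\qquad 0\ \text{ elsewhere},
\end{equation}
lies in the row space $U$ of the rigidity matrix of $(\G-u,q')$.

We can name the neighbors so that $ab$ is not an edge and $\G':=\G-u+ab$ is independent. This is the usual Henneberg reduction. If it failed, then at a configuration of deficiency zero the rows of $ab$, $ac$ and $bc$ would lie in the row space of $\G-u$. The self-stress of the complete graph on $a,b,c,u$ would then give a nonzero self-stress of $\G$.

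We claim that the row of $ab$ at $q'$ lies in $U$. If $t=2$, the four points are aligned. Choose a nonzero relation with $\lambda_c=0$; then \eqref{LOAD} is a nonzero multiple of that row.

If $(t,\epsilon)=(1,0)$, the coordinates of $x_u$ are algebraically independent over $\mathbb Q(q')$. For $y\in\R^2$ define $\lambda(y)$ as follows. If $x_a,x_b,x_c$ are not aligned, it is the vector of barycentric coordinates of $y$. If they are aligned, it is a fixed nonzero affine dependency among them, with entries in $\mathbb Q(q')$. In both cases $\sum\lambda_i(y)(x_i-y)=0$.

The condition that $(\lambda_i(y)(x_i-y))_i$ lie in $U$ is polynomial in $y$ over $\mathbb Q(q')$. It holds at $y=x_u$, and therefore for all $y$. Take $y=(x_a+x_b)/2$ in the first case and $y=x_c$ in the second. Either choice gives a nonzero multiple of the row of $ab$, which proves the claim.

By the claim and induction, $s(\G-u,q')+1=s(\G',q')\le\delta(q')$. Since $t=\epsilon+1$, inequality \eqref{STEP} gives $s(\G,q)\le\delta(q)$.
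\end{proof}

\begin{lem}\label{PLANE}
If $\G$ is $k$-rigid in $\R^2$ and $\delta(q)<2k$, then $\dim\ker R(q)\le3+\delta(q)$.
\end{lem}

\begin{proof}
Keep one agent at each point occupied by $q$. Let $q'$ be the resulting configuration, and let $m$ be the number of agents deleted. Then $\delta(q)=\delta(q')+2m$, so $m<k$.

The remaining graph is rigid. It therefore has an independent spanning subgraph with $2(N-m)-3$ edges. By Lemma \ref{STRESS}, the flexes of this subgraph at $q'$ form a space of dimension at most $3+\delta(q')$. The velocities of the deleted agents add at most $2m$ dimensions.
\end{proof}

\section{Persistent continua of critical orbits}\label{EXAMPLES}

\subsection{A criterion for persistence}

\begin{lem}\label{PERSIST}
Let $\Sigma\subset P$ be a smooth submanifold of codimension $c$ such that $r|_\Sigma$ has constant rank. Let $p\in\Sigma$ and $F_p:=T_p\Sigma\cap\ker R(p)$. Suppose that a self-stress $\omega$ of $p$ satisfies $\dim\Omega(\omega)F_p\ge c$, and that $s:=\dim F_p-c-\tau_d$ is positive. Then $\G$ has a persistent continuum of index $c$ and excess $s$.
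\end{lem}

\begin{proof}
Shrink $\Sigma$ so that $r|_\Sigma$ is a submersion onto a submanifold $M\subset\R^E$, and put $\rho:=r(p)$. For $\rho'\in M$ and $\omega'\perp T_{\rho'}M$, consider
\begin{equation}\label{SECTION}
p'\mapsto\Omega(\omega')p'=R(p')^T\omega',\qquad p'\in\Sigma\cap r^{-1}(\rho').
\end{equation}
This is a section of the normal bundle of $\Sigma$, which has rank $c$. Its derivative at a zero $p'$ is $\Omega(\omega'):F_{p'}\to(T_{p'}\Sigma)^\perp$. By hypothesis, $p$ is a transversal zero for $(\rho',\omega')=(\rho,\omega)$. So for all $(\rho',\omega')$ near $(\rho,\omega)$ there is a manifold of transversal zeros of dimension $\dim F_p-c$.

Write $\Phi=\phi\circ r$, so that $\nabla\phi(r(p'))=f(p')$. Let $\bar l_e$ be the edge lengths of $p$, and define an ensemble by
\[
\tilde f_e(l):=l/\bar l_e-\bar l_e/l+\varepsilon\,\omega_e\bar l_e .
\]
These laws satisfy C1 and C2. Since $\nabla\phi(\rho)=\varepsilon\omega$, the point $\rho$ is critical for $\phi|_M$. The Hessian of $\phi|_M$ there is positive definite for $\varepsilon=0$, and we fix a small $\varepsilon>0$ for which it remains so.

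For every ensemble close to $f$, the function $\phi|_M$ has a critical point $\rho'$ near $\rho$ with positive definite Hessian. The vector $\omega':=\nabla\phi(\rho')/\varepsilon$ is normal to $M$ and close to $\omega$. The transversal zeros $p'$ of \eqref{SECTION} are then equilibria.

It remains to compute their index. On $T_{p'}\Sigma$ the form $H_{p'}$ is the pullback of the Hessian of $\phi|_M$. It is thus positive semidefinite there, with null space $F_{p'}$, and so $n_-(H_{p'})\le c$.

On $F_{p'}$ the operator $H_{p'}$ equals $\varepsilon\Omega(\omega')$, whence $H_{p'}F_{p'}=(T_{p'}\Sigma)^\perp$. A null vector of $H_{p'}$ is orthogonal to this image. It therefore lies in $T_{p'}\Sigma$, and then in $F_{p'}$. This gives $n_0(H_{p'})=\dim F_{p'}-c$. Finally, the form vanishes on $F_{p'}$, so $n_0(H_{p'})+n_-(H_{p'})\ge\dim F_{p'}$. Hence $n_-(H_{p'})=c$.
\end{proof}

The two families of examples share the following setting. The vertex set is $A\sqcup B$, with $|A|=d+1-\nu+k$ for some $\nu\in\{1,2\}$, and $|B|=m$. Every vertex of $A$ is joined to every vertex of $B$.

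The manifold $\Sigma$ is an open part of the set of configurations in which the agents of $A$ span an affine subspace of codimension $\nu$. Let $\mathcal N$ be the normal space of that subspace, and let $\Lambda\subset\R^A$ be the space of affine dependencies of these agents. Then $\dim\Lambda=k$, and
\[
(T_p\Sigma)^\perp=\Lambda\otimes\mathcal N,\qquad c=\nu k,
\]
where the vectors of $\Lambda\otimes\mathcal N$ are supported on $A$.

At the chosen configuration $p$, the set $B$ will contain $k$ disjoint triples, each equally spaced along a line. Let $\mu^t\in\R^B$ equal $(1,-2,1)$ on the $t$-th triple and zero elsewhere. Let $\lambda^1,\dots,\lambda^k$ be a basis of $\Lambda$. Put
\[
\omega_{ij}:=\sum_t\lambda^t_i\mu^t_j\qquad(i\in A,\ j\in B),
\]
and $\omega_e:=0$ on any other edge. The rows and columns of this matrix are affine dependencies, so $\omega$ is a self-stress. For every $v$,
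\begin{equation}\label{FORCE}
(\Omega(\omega)v)_i=-\sum_t\lambda^t_i\sum_{j\in B}\mu^t_jv_j\qquad(i\in A).
\end{equation}

\subsection{Examples of index $2k$}

Take $\nu=2$ and $m\ge3k+2$. If $d=2$, add one edge inside $B$. If $d\ge3$, add all edges inside $A$ instead.

These graphs are $k$-rigid. To see this, delete fewer than $k$ vertices. If $d\ge3$, a clique of at least $d$ vertices of $A$ remains, and it is joined to all other vertices. If $d=2$ and at least three vertices of $A$ remain, R3 applies. If $d=2$ and only two remain, then $B$ is intact. The graph is then built from the extra edge by adding vertices of degree two, so it is a Laman graph.

On $\Sigma$ we require the agents of $B$ to lie off the span of $A$. For $d=2$ this span is a single point, and we also require it to form a nondegenerate triangle with the extra edge.

A vector in $F_p$ moves $A$ by an infinitesimal rigid motion. Indeed, its components along $\mathcal N$ are affine functions of position because it is tangent to $\Sigma$, and for $d\ge3$ its other components are a flex of a complete graph. These motions of $A$ form a space of dimension $\tau_d-1$. When $A$ is held fixed, each agent of $B$ can only rotate about the span of $A$. The rotations are independent, except that for $d=2$ the two ends of the extra edge rotate together. Therefore, throughout $\Sigma$,
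\[
\dim F_p=\begin{cases}\tau_d+m-2&\text{if }d=2,\\ \tau_d+m-1&\text{if }d\ge3.\end{cases}
\]
In particular $r|_\Sigma$ has constant rank.

Choose the triples to avoid the ends of the extra edge. Place the origin at an agent of $A$, and put each triple at the points $(1,-1),(1,0),(1,1)$ of $\mathcal N\cong\R^2$. This is allowed because these agents are not adjacent to one another. Rotating the members of a triple one at a time gives velocities that span $\mathcal N$. By \eqref{FORCE}, $\dim\Omega(\omega)F_p\ge2k$.

Lemma \ref{PERSIST} now gives a persistent continuum of index $2k$. Its excess is $m-2-2k$ for $d=2$, and $m-1-2k$ for $d\ge3$. For $d=2$ and $k=1$, the graph is a Laman graph with $m+2$ vertices and the excess is $m-4$, for any $m\ge5$.

\subsection{Examples of index $k$}

Suppose $d(d-1)>4k$, so that $d\ge3$. Take $\nu=1$ and $m=\tau_d+3(k-1)$, and add no further edges. The graph $K_{d+k,m}$ is $k$-rigid by R3. For $k=1$ it has $dN-\tau_d$ edges, so it is minimally rigid.

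Use coordinates in which $x_i=(a_i,0)$ for $i\in A$ and $x_j=(b_j,h_j)$ for $j\in B$, with $a_i,b_j\in\R^{d-1}$. On $\Sigma$ we impose three open conditions:
\begin{itemize}
\item[i)] the evaluations at the $a_i$ are linearly independent on the polynomials of degree at most two;
\item[ii)] every $h_j$ is nonzero;
\item[iii)] the $b_j$ affinely span $\R^{d-1}$.
\end{itemize}
The polynomials in i) form a space of dimension $\tau_d>d+2k$, so i) can be met.

We first compute the rank of $r|_\Sigma$. A matrix $\eta=(\eta_{ij})$ is orthogonal to $R(p)T_p\Sigma$ exactly when $\Omega(\eta)p\in\Lambda\otimes\mathcal N$. By ii), the components of $\Omega(\eta)p$ on $B$ vanish exactly when each column of $\eta$ lies in $\Lambda$. Given this, the remaining condition is
\[
\sigma_ia_i=\sum_j\eta_{ij}b_j\quad(i\in A),\qquad\text{where }\sigma_i:=\sum_j\eta_{ij}.
\]
Because the columns lie in $\Lambda$, the sums $\sum\sigma_i$, $\sum\sigma_ia_i$ and $\sum\sigma_ia_ia_i^T$ then all vanish. So $\sigma=0$ by i).

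Thus $\eta$ is orthogonal to $R(p)T_p\Sigma$ if and only if its columns lie in $\Lambda$ and its rows are affine dependencies of the $b_j$. By iii), such matrices form a space of dimension $k(m-d)$. The rank of $r|_\Sigma$ is therefore constant, equal to $(d+k)m-k(m-d)=d(m+k)$, and
\[
\dim F_p=d(d+k+m)-k-d(m+k)=d^2-k .
\]

The polynomials of degree at most two that vanish at all $a_i$ form a space of dimension $\tau_d-d-k>k$. For such a polynomial $\gamma(y)=y^TGy+\beta^Ty+\gamma_0$, with $G$ symmetric, put
\[
v_i:=(Ga_i+\beta,\,0),\qquad v_j:=(-Gb_j,\ \gamma(b_j)/h_j).
\]
Then $v\in T_p\Sigma$ and $\langle x_i-x_j,v_i-v_j\rangle=\gamma(a_i)=0$. So $v\in F_p$.

Choose $y_1,\dots,y_k\in\R^{d-1}$ so that $\gamma\mapsto(\gamma(y_1),\dots,\gamma(y_k))$ maps these polynomials onto $\R^k$. Put the $t$-th triple at $(y_t,1),(y_t,2),(y_t,3)$. The other $\tau_d-3\ge d-1$ agents of $B$ can be placed so that ii) and iii) hold. By \eqref{FORCE},
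\[
(\Omega(\omega)v)_i=\Big(0,\ -\tfrac13\sum_t\gamma(y_t)\lambda^t_i\Big),
\]
and hence $\dim\Omega(\omega)F_p\ge k$. Lemma \ref{PERSIST} gives a persistent continuum of index $k$ and excess $d^2-2k-\tau_d=\binom d2-2k$.

\section{Proof of the main theorem}

Parts b) and c) were proved in section \ref{EXAMPLES}. For part a), fix a regular ensemble, and let $C$ be a component of its equilibria with index less than $\iota$. By Lemma \ref{GENERIC}, it suffices to show that $C$ is a single orbit.

Choose $p\in C$ whose agents span an affine subspace of the largest possible dimension $h\ge1$. We will show that
\begin{equation}\label{GOAL}
n_0(H_p)\le\dim\mathcal O_p .
\end{equation}
The closed submanifold $\mathcal O_p\subset C$ is then also open in $C$, and so equals $C$.

{\it Case 1: $h\ge d-1$}. This is always the case when $d=2$. Theorem \ref{INEQ} gives a configuration $q$ with $\delta(q)<\iota$ and $n_0(H_p)\le\dim\ker R(q)-\delta(q)$. The right side is at most $\tau_d$, by Lemma \ref{PLANE} if $d=2$ and by Lemma \ref{ALLD} if $d\ge3$. Since $\dim\mathcal O_p=\tau_d$, this is \eqref{GOAL}.

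{\it Case 2: $h<d-1$}. Here $d\ge3$ and $\iota=k$. Move $p$ into $\R^h\times\{0\}$, and let $\bar p$ be the same configuration viewed in $\R^h$. With $\omega=f(p)$, we have
\[
H_p=\bar H\oplus L(\omega)\oplus\dots\oplus L(\omega),
\]
where $\bar H$ is the Hessian in $\R^h$ and there are $d-h$ copies of $L(\omega)$.

Dropping the last $d-h$ coordinates maps $Z_S$ to the corresponding bundle in dimension $h$. It does not change the value of $J$ on tangent vectors at $(p,\omega)$. So $\bar p$ is regular, and $n_-(\bar H)<k$. Theorem \ref{INEQ}, R2 and Lemma \ref{ALLD} give $n_0(\bar H)\le\tau_h$.

The kernel of $L(\omega)$ contains the all-ones vector and the $h$ coordinate vectors of $\bar p$. Suppose that it contained a further independent vector. Placed in coordinate $h+1$, this vector would lie in $\ker H_p=T_pC$. A curve in $C$ with this tangent would pass through configurations spanning more than $h$ dimensions, contrary to the choice of $p$.

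Hence $n_0(L(\omega))=h+1$, and $n_0(H_p)\le\tau_h+(d-h)(h+1)$. By \eqref{ORBIT} this is \eqref{GOAL}, and Theorem \ref{MAIN} is proved.
\vspace{5pt}

\noindent{\it Proof of Corollary \ref{STABLE}}. If $\G$ is not rigid, apply Lemma \ref{PERSIST} with $c=0$ and $\omega=0$, taking for $\Sigma$ the open set on which $R$ has maximal rank.

Now let $\G$ be rigid and the ensemble regular. Local minima have index zero, so Theorem \ref{MAIN} shows that they form finitely many nondegenerate orbits. Conversely, every orbit of index zero is nondegenerate and therefore consists of local minima.

The flow preserves the centroid. For a fixed centroid, C1 and C2 make the sublevel sets of $\Phi$ compact in $P$. Every trajectory thus approaches a single component $C$ of the equilibria. Since $T_pC=\ker H_p$, Taylor expansion at a nearest point of $C$ gives $|\Phi-\Phi(C)|\le\kappa|\nabla\Phi|^2$ near $C$, for a constant $\kappa$. Along the trajectory, $\Phi-\Phi(C)$ therefore decays exponentially, and eventually the remaining length is at most $2\sqrt{\kappa(\Phi-\Phi(C))}$. So the trajectory converges exponentially to a point.

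By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, an equilibrium of positive index has a neighborhood in which only a null set of points stays for all forward time. Countably many such neighborhoods cover these equilibria, and the flow maps pull null sets back to null sets. Hence almost every trajectory has a limit of index zero. \hfill$\blacksquare$

\section*{Appendix}

\noindent{\it 1. Proof of Lemma \ref{COMPACT}}
\vspace{3pt}

By C1 and C2, $\tilde f_e(l)\to-\infty$ as $l\to0$. So we can choose $b$, then $\Gamma$, then $a<b$, all positive, such that for every $e$,
\[
\tilde f_e(b)>0,\qquad \tilde f_e(Nb)<\Gamma,\qquad \tilde f_e(a)<-|E|\Gamma .
\]
Let $\mathcal V$ be the set of ensembles satisfying the same inequalities, and let $I:=[a,Nb]$.

Consider an equilibrium of $g\in\mathcal V$, a unit vector $\xi$ and a number $\theta$. Adding the equations of the agents with $\langle\xi,x_i\rangle<\theta$ gives
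\begin{equation}\label{CUT}
\sum\tilde g_{ij}(l_{ij})\,\frac{\langle\xi,x_j-x_i\rangle}{l_{ij}}=0 .
\end{equation}
The sum runs over the edges with $\langle\xi,x_i\rangle<\theta\le\langle\xi,x_j\rangle$, and each fraction lies in $(0,1]$.

Suppose an edge has length at least $Nb$, and take $\xi$ along it. The numbers $\langle\xi,x_i\rangle$ leave a gap longer than $b$. For $\theta$ in this gap, the sum \eqref{CUT} is nonempty because $\G$ is connected, and all its terms are positive. This is impossible. So all lengths are below $Nb$, and every term of \eqref{CUT} is below $\Gamma$.

Now take $\xi$ along any edge $e$, with $\theta$ between its ends. Then \eqref{CUT} gives $\tilde g_e(l_e)>-|E|\Gamma$, and hence $l_e>a$.
\vspace{8pt}

\noindent{\it 2. Proof that regular ensembles are dense}
\vspace{3pt}

Fix $f$, with $\mathcal V$ and $I$ as in Lemma \ref{COMPACT}. After a small compactly supported perturbation, we may assume that each $f_e$ is smooth on $I$. Define
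\[
\Psi_f(p,\omega):=\omega-f(p)
\]
on the open part of each $Z_S$ where all edge lengths are interior to $I$. This map is smooth, and its derivative is $J$ with $D=D_p$. By Sard's theorem, there are arbitrarily small $t\in\R^E$ that are regular values for every $S$.

Let $\chi$ be smooth, compactly supported in $\R_+$, and equal to one on $I$. Put $g_e:=f_e+t_e\chi$. For small $t$, the ensemble $g$ lies in $\mathcal V$ and is as close to $f$ as we wish. Each equilibrium $p$ of $g$ satisfies $\Psi_f(p,g(p))=t$, and $D_p$ is the same for $f$ and $g$. So $g$ is regular.
\vspace{8pt}

\noindent{\it 3. Proof of the remaining claims of Lemma \ref{GENERIC}}
\vspace{3pt}

Let $p$ be a regular equilibrium of $f$, and let $z=(p,f(p))\in Z_S$. Let $\Pi$ be the orthogonal projection onto $\ker H_p$. For an ensemble $g$ with potential $\Phi_g$, consider the $C^1$ maps
\begin{align*}
Z_S\ni(p',\omega')&\mapsto(\Psi_g(p',\omega'),\ \Pi p'),\\
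P\ni p'&\mapsto((\mathrm{Id}-\Pi)\nabla\Phi_g(p'),\ \Pi p').
\end{align*}
For $g=f$, their derivatives at $z$ and $p$ are isomorphisms onto $\R^E\times\ker H_p$ and $(\ker H_p)^\perp\times\ker H_p$. For the first map this follows from Lemma \ref{REG}.

The inverse function theorem is uniform under $C^1$-small perturbations. So there are neighborhoods $U$ of $p$ and $U'$ of $z$, with $U'$ projecting into $U$, such that the following holds for all $g$ near $f$. The second map is injective on $U$. The first is a diffeomorphism on $U'$, and its image contains a fixed ball around $(0,\Pi p)$.

Let $p'$ be an equilibrium of $g$ close to $p$. There is then a point $(p'',\omega'')\in U'$ with $\omega''=g(p'')$ and $\Pi p''=\Pi p'$. The configuration $p''$ is also an equilibrium, so injectivity gives $p''=p'$. Hence $(p',g(p'))\in U'$, and $p'$ is regular. For $g=f$, the same argument shows that the equilibria near $p$ form a $C^1$ graph over $\ker H_p$, tangent to $\ker H_p$ at $p$.

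Finally, let $f$ be regular. The configurations with centroid zero and all edge lengths in $I$ form a compact set $\mathcal K$. Finitely many of the neighborhoods just constructed cover the equilibria in $\mathcal K$, so there are finitely many components. On the rest of $\mathcal K$, the norm $|\nabla\Phi_f|$ is bounded away from zero. By Lemma \ref{COMPACT}, every equilibrium of an ensemble $g$ near $f$ therefore has a translate in one of these neighborhoods. Translations preserve regularity, so $g$ is regular. This proves openness.

\begin{thebibliography}{15}

\bibitem{chen} X.~Chen. A remark on formation control with triangulated Laman graphs: Genericity of equivariant Morse functions. arXiv:1503.06506, 2015.

\bibitem{CBB} X.~Chen, M.-A.~Belabbas, and T.~Ba\c{s}ar. Global stabilization of triangulated formations. {\em SIAM J. Control Optim.}, 55, 2017. arXiv:1412.6958.

\bibitem{HA} U.~Helmke and B.D.O.~Anderson. Equivariant Morse theory and formation control. In {\em 51st Allerton Conference}, pages 1576--1583, 2013.

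\bibitem{AH} B.D.O.~Anderson and U.~Helmke. Counting critical formations on a line. {\em SIAM J. Control Optim.}, 52, 2014.

\bibitem{LHA} C.~Lageman, U.~Helmke, and B.D.O.~Anderson. Formation control on lines, circles and ellipses: Genericity results and Morse theoretic ideas. In {\em IEEE Conference on Decision and Control}, 2015.

\bibitem{KBF} L.~Krick, M.E.~Broucke, and B.A.~Francis. Stabilisation of infinitesimally rigid formations of multi-robot networks. {\em Int. J. Control}, 82, 2009.

\bibitem{YA} C.~Yu and B.D.O.~Anderson. Development of redundant rigidity theory for formation control. {\em Int. J. Robust Nonlinear Control}, 19, 2009.

\bibitem{CW} R.~Connelly and W.~Whiteley. Global rigidity: The effect of coning. {\em Discrete Comput. Geom.}, 43, 2010.

\bibitem{Raz} O.E.~Raz. Configurations of lines in space and combinatorial rigidity. arXiv:1607.04083, 2016.

\bibitem{HMPS} B.~Hollering, E.~Mazzucchelli, M.~Parisi, and B.~Sturmfels. Varieties of lines in 3-space. arXiv:2511.21333, 2025.

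\bibitem{BR} E.D.~Bolker and B.~Roth. When is a bipartite graph a rigid framework? {\em Pacific J. Math.}, 90, 1980.

\bibitem{Wh} W.~Whiteley. Infinitesimal motions of a bipartite framework. {\em Pacific J. Math.}, 110, 1984.

\bibitem{Laman} G.~Laman. On graphs and rigidity of plane skeletal structures. {\em J. Engineering Math.}, 4(4):331--340, 1970.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy. {\em Real Algebraic Geometry}. Springer, 1998.

\bibitem{Shub} M.~Shub. {\em Global Stability of Dynamical Systems}. Springer, 1987.

\end{thebibliography}

\end{document}
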